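# On the optimal dependence on dimension in the search for the extremum of nondegenerate functions in the Euclidean metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of evaluations needed to locate the global minimum point of a $V$-nondegenerate function with accuracy $\varepsilon$. The domain is the $d$-dimensional Euclidean torus, and the nondegeneracy coefficient $\theta\in(0,1)$ is fixed and known. As $\varepsilon\to0$ and then $d\to\infty$, the optimal number is $(\beta(\theta)+o(1))^d|\ln\varepsilon|$, where $\beta(\theta)>1$ is determined by a problem of plane geometry. The lower bound holds for all randomized searches. The upper bound is attained by a deterministic search that only compares function values.

## 1. Introduction

Suppose that a function $f$ of $d$ variables has a unique global minimum point $x_*$, which must be found with accuracy $\varepsilon$. The cost of a search is the number of evaluations of $f$. We ask how the least possible cost depends on the dimension when $f$ is nondegenerate. Roughly, this means that every ball of radius $R$ about $x_*$ contains a sublevel set of $f$, which in turn contains a ball of radius $\theta R$.

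The known estimates are as follows. Niederreiter and Peart [2] proposed a quasi-Monte Carlo search on shrinking grids. Tikhomirov [1, Theorem 2] proved that such a search needs $O(|\ln\varepsilon|)$ evaluations of a nondegenerate function. His coefficient of $|\ln\varepsilon|$ is $\nu((1+1/q)/\theta)/|\ln q|$. Here $q\in(0,1)$ is the shrinking factor, and $\nu(z)$ bounds the number of unit balls used to cover a ball of radius $z$. Since $\nu(z)\ge z^d$, the base of the exponential in this estimate is at least $2/\theta$, whatever grids are used. The lower bound of [3] has the same order in $\varepsilon$, but concerns only Markov symmetric searches.

Bazarova, Beznosikov and Gasnikov [4] treat a narrower class, the functions on a cube that lie between two paraboloids with ratio $\kappa$. They reduce the error by a constant factor with $O((C\sqrt{d\kappa})^d)$ evaluations, and with $O(d)$ evaluations if $\kappa-1$ is a small multiple of $1/d$. For approximately convex functions, superpolynomial lower bounds are known [5, 6]. To our knowledge, the optimal base has not been determined for the class of [1] or for that of [4].

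We determine it for the Euclidean metric on the torus and every fixed $\theta\in(0,1)$. The optimal base $\beta(\theta)$ always exceeds $1$, and
$$
\begin{aligned}
2/\theta-2<\beta(\theta)&\le 2/\theta-2+\theta^2 &&(\theta\le 1/2),\\
\beta(\theta)&=\sqrt{(3\theta-1)/(4\theta-2)} &&(3/5\le\theta\le 2/3),\\
\ln\beta(\theta)&\sim \tfrac18\big(\tfrac{1+\sqrt5}{2}\big)^5(1-\theta)^2 &&(\theta\to1).
\end{aligned}
$$
For example, at $\theta=2/3$ the base $3$ of [1] can be lowered to $\sqrt{3/2}$ and no further. For functions on the torus lying between two paraboloids, the optimal base is $(\kappa+1)/(2\sqrt\kappa)$.

Our lower bound hides the minimum in a random cone, an idea taken from [5, 6]. We optimize the cone and repeat the construction at all scales. The main work is in the upper bound. It eliminates hypotheses from a finite list, as in the halving method of learning theory [7], and finds the evaluation points by comparing mean widths. Inequalities of convex geometry were used for related estimates by Pajor and by Liu (see [8]), and spherical isoperimetry by Wu, Barnes and Özgür [9].

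## 2. Optimization Space

Let $X=\mathbb R^d/\mathbb Z^d$, with the metric $\rho$ induced by the Euclidean norm $|\cdot|$. This is the metric $\rho_2$ of [1]. Put $\Gamma=\operatorname{diam}X$. Closed balls are denoted by $B_R(x)$. Balls of radius at most $1/4$ in $X$ are isometric to Euclidean ones.

Volume in $\mathbb R^d$ is normalized so that the unit ball has volume $1$. Let $\sigma$ be the uniform probability measure on the unit sphere, and $\operatorname{cap}(\varphi)$ the measure of a cap of angular radius $\varphi$. For $Y\subset\mathbb R^d$ put
$$h_Y(u)=\sup_{x\in Y}\langle x,u\rangle,\qquad w(Y)=\int h_Y\,d\sigma ,$$
with $h_\varnothing=w(\varnothing)=-\infty$. We use four classical facts.

**(G1)** Urysohn's inequality [10]: $\operatorname{vol}Y\le w(Y)^d$ for every nonempty compact $Y$.

**(G2)** Concentration [11]: for fixed $L,\zeta>0$, we have $\sigma\{|h_Y-w(Y)|>\zeta\}\to0$ as $d\to\infty$, uniformly over nonempty compact $Y\subset B_L(0)$.

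**(G3)** Lévy's inequality [11]: if a closed subset of the sphere has measure at least $\operatorname{cap}(\varphi)$, then its angular $\varphi'$-neighborhood has measure at least $\operatorname{cap}(\varphi+\varphi')$. Also, $\operatorname{cap}(\varphi)=(\sin\varphi+o(1))^d$ for fixed $\varphi\in(0,\pi/2)$.

**(G4)** The Lovász–Simonovits inequality [12]: if a convex body of diameter $\Delta$ is partitioned into measurable sets $Y_1,Y_2,Y_3$ with $\operatorname{dist}(Y_1,Y_2)\ge\zeta$, then $\operatorname{vol}Y_3\ge(\zeta/\Delta)\min\{\operatorname{vol}Y_1,\operatorname{vol}Y_2\}$.

## 3. Objective Function

As in [1], the function $f:X\to\mathbb R$ is measurable, has a unique minimum point $x_*$, and is continuous at $x_*$. Its infimum outside any ball about $x_*$ exceeds $f(x_*)$. Put
$$M_R=\{x\in B_R(x_*): f(x)<f(y)\ \text{ for all } y\notin B_R(x_*)\}.$$
These sets increase with $R$, and $f(x)<f(y)$ whenever $x\in M_R$ and $y\notin M_R$. Let $V^f(R)$ be the supremum of the radii of balls contained in $M_R$.

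Let $0<\theta<1$ and $0\le\eta\le1-\theta$. The class $F_d(\theta,\eta)$ consists of the functions above that meet two conditions.

**Condition 1.** For $0<R<\Gamma$, the set $M_R$ contains an open ball of radius $\theta R$.

**Condition 2.** For $R\le1/4$, this ball can be chosen with its center within $\eta R$ of $x_*$.

By compactness, Condition 1 is equivalent to $V^f(R)\ge\theta R$. For $\eta=1-\theta$, Condition 2 follows from it. Thus $F_d(\theta,1-\theta)$ is the class of $V$-nondegenerate functions of [1] with coefficient $\theta$. The additional parameter $\eta$ lets us treat the functions of [4] at the same time.

## 4. Search Objective

A search knows $d,\theta,\eta,\varepsilon$. It evaluates $f$ at adaptively chosen points and must return a point of $B_\varepsilon(x_*)$. Consider two worst-case costs on $F_d(\theta,\eta)$:

- $N^{\rm det}_d(\varepsilon)$ is the least number of evaluations sufficient for a deterministic search that only compares values.
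- $N^{\rm ran}_d(\varepsilon)$ is the least number sufficient for a measurable randomized search that sees exact values and succeeds with probability at least $1/2$ on every function.

Throughout, $a=\sin\alpha$ and $b=\cos\alpha$, where $0\le\alpha\le\pi/2$. Put
$$s(r)=\sqrt{1-r^2a^2}-rb,\qquad t(D)=Db+\sqrt{\theta^2-D^2a^2}.$$
We call $(\alpha,r)$ *admissible* if $\eta\le r\le1$ and
$$Da\le\theta,\quad t(D)\ge s(r)\qquad\text{for both } D=r-\eta \text{ and } D=r+\eta. \tag{1}$$
In the plane, (1) says that the ray from the origin at angle $\alpha$ meets each disc $B_\theta((r\pm\eta,0))$ at a point whose distance from $(-r,0)$ is at least $1$. Let $\alpha_*$ be the largest angle in an admissible pair, and put
$$\beta(\theta,\eta)=1/\sin\alpha_*,\qquad \beta(\theta)=\beta(\theta,1-\theta).$$

**Theorem 1.** *For fixed $0<\theta<1$ and $0\le\eta\le1-\theta$,*
$$\lim_{d\to\infty}\Big(\liminf_{\varepsilon\to0}\frac{N^{\rm ran}_d(\varepsilon)}{|\ln\varepsilon|}\Big)^{1/d}
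=\lim_{d\to\infty}\Big(\limsup_{\varepsilon\to0}\frac{N^{\rm det}_d(\varepsilon)}{|\ln\varepsilon|}\Big)^{1/d}=\beta(\theta,\eta).$$

Since $N^{\rm ran}_d\le N^{\rm det}_d$, this follows from Theorems 2 and 3 below on letting $\alpha\to\alpha_*$. Both use the next statement.

**Statement 1.** *The angle $\alpha_*$ exists and lies in $(0,\pi/2)$. Every admissible pair with $\alpha>0$ has $r>\eta$. If $0<\alpha<\alpha_*$, then all inequalities in (1) are strict for some $r\in(\eta,1]$. If $\alpha>\alpha_*$, then $\alpha$ belongs to no admissible pair even after a sufficiently small change of $\theta$ and $\eta$.*

**Proof.** Admissibility is a closed condition on $(\alpha,r,\theta,\eta)$, and $r$ ranges over a compact set. This gives the existence of $\alpha_*$ and the last assertion.

The pair $(\alpha,1)$ is admissible when $(1+\eta)a\le\theta$, so $\alpha_*>0$. At $\alpha=\pi/2$, (1) would give $\theta^2-(r+\eta)^2\ge1-r^2$, which is false. At $r=\eta$ it would give $\theta^2+2\theta\eta b+\eta^2\ge1$, which is false for $\alpha>0$.

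Finally, let $D>0$ and let $\alpha$ decrease. Then $Da$ strictly decreases, $t(D)$ strictly increases, and $s(r)=(1-r^2)/(\sqrt{1-r^2a^2}+rb)$ does not increase. ∎

## 5. Lower Bound for Arbitrary Searches

**Theorem 2.** *If $\alpha_*<\alpha<\pi/2$, then, as $d\to\infty$,*
$$\liminf_{\varepsilon\to0}N^{\rm ran}_d(\varepsilon)/|\ln\varepsilon|\ge(1/a-o(1))^d .$$

**Proof.** By Statement 1, choose $\theta'\in(\theta,1)$ so that $\alpha$ belongs to no admissible pair for the parameters $\theta'$ and $\eta'=\min\{\eta,1-\theta'\}$.

*One scale.* Given a unit vector $u$, call $x$ *visible* if $|\langle x,u\rangle|\le b|x|$, and *hidden* otherwise. For $\ell>0$ put
$$G_{\ell,u}(x)=\begin{cases}\sqrt{|x|^2+2b\ell|x|+\ell^2}, & x\text{ visible},\\ |x-\ell u|, & x\text{ hidden}.\end{cases}$$
Then $|x-\ell u|\le G_{\ell,u}(x)\le|x|+\ell$. We claim that for every $R>0$
$$G_{\ell,u}\le R\ \text{ on some ball } B_{\theta'R}(\ell u+v)\text{ with } |v|\le\eta'R. \tag{2}$$

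By scaling, take $R=1$ and $\ell=r$. We seek a center $Du$ with $D\ge0$ and $|D-r|\le\eta'$. The hidden points of such a ball satisfy the required inequality, because $\theta'+\eta'\le1$. If $r<\eta'$, then $D=0$ works for all points.

Otherwise, note that a visible point of $B_{\theta'}(Du)$ satisfies
$$(|x|-Db)^2+D^2a^2\le\theta'^2 .$$
So there is no such point if $Da>\theta'$. If $Da\le\theta'$, then $|x|\le t(D)$, with $t$ computed for $\theta'$. For $r\le1$, take the value of $D$ that violates (1). Every visible point of the ball then has $|x|<s(r)$, hence $G_{r,u}(x)<1$. For $r>1$, take $D=r+\eta'$. The inadmissibility of $(\alpha,1)$ gives $Da>(1+\eta')a>\theta'$. This proves (2).

*All scales.* Identify $X$ with $(-1/2,1/2]^d$. Put $q=\min\{a/3,(\theta'-\theta)/8\}$ and $\ell_j=q^{2j+2}$. For unit vectors $u_0,u_1,\dots$, let
$$z_0=0,\qquad z_{j+1}=z_j+\ell_ju_j,\qquad z=\lim z_j .$$
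Then $|z-z_j|\le2\ell_j$. Let $j(x)$ be the first $j$ for which $x-z_j$ is visible with respect to $u_j$. Define
$$f(x)=\sqrt{|x-z_j|^2+2b\ell_j|x-z_j|+\ell_j^2}+2\ell_{j+1},\qquad j=j(x), \tag{3}$$
and $f(x)=|x-z|$ if $j(x)=\infty$. With $\ell_\infty=0$, we have
$$|x-z|\le f(x)\le|x-z|+4\ell_{j(x)}. \tag{4}$$
A point visible at level $i$ is at distance at least $a\ell_i$ from $z_{i+1}$, and $a-2q^2>q$. Therefore
$$|x-z|\le q\ell_i\ \Longrightarrow\ j(x)>i. \tag{5}$$
By (4) and (5), $f$ meets the general assumptions of Section 3 with $x_*=z$, and $\{f\le R\}\subset M_R$.

We check Conditions 1 and 2. If $R>q$ and $\rho(x,z)\le\theta R$, then
$$f(x)\le\rho(x,z)+2|z|+4\ell_0\le\theta R+8q^2\le R.$$
If $R\le q$, choose $j$ with $q\ell_j<R\le\ell_j/q$, so that $\ell_{j+1}<qR$. Put $R'=(1-6q)R$. By (2), $G_{\ell_j,u_j}(x-z_j)\le R'$ on a ball $B_{\theta'R'}(z_{j+1}+v)$ with $|v|\le\eta R$. On this ball $|x-z|\le R'+2qR\le R$, so $j(x)\ge j$ by (5). Then $f(x)\le R$, by (3) if $j(x)=j$ and by (4) if $j(x)>j$. The ball contains $B_{\theta R}(z+v)$, since $\theta'R'-2qR\ge\theta R$. Hence $f\in F_d(\theta,\eta)$.

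*Counting evaluations.* Choose the $u_j$ independently with distribution $\sigma$. Fix the random choices of a search that makes $n$ evaluations, at $x_1,\dots,x_n$. Let all later $x_i$ equal its answer. Let $T_j$ be the first $i$ with $j(x_i)>j$, and put $T_{-1}=1$.

Replacing $j(x)$ by $\min\{j(x),j\}$ in (3) gives a function that depends only on $u_0,\dots,u_{j-1}$. On this function the search produces the same points as on $f$, up to and including time $T_j$. That run also determines $T_{j-1}$.

Put $M=\lfloor1/(16\operatorname{cap}(\alpha))\rfloor$, which is positive for large $d$. The event $E_j=\{T_j<T_{j-1}+M\}$ requires one of $M$ points, chosen independently of $u_j$, to be hidden at level $j$. Its probability is thus at most $2M\operatorname{cap}(\alpha)\le1/8$.

For small $\varepsilon$, let $m\ge1$ be the largest integer with $\varepsilon\le q\ell_{m-1}$. By (5), success implies $T_{m-1}\le n+1$. If $n\le mM/2$, this requires at least $m/2$ of the events $E_0,\dots,E_{m-1}$. By Markov's inequality, that has probability at most $1/4$. Averaging over the random choices of the search gives $N^{\rm ran}_d(\varepsilon)>mM/2$. It remains to use $m\sim|\ln\varepsilon|/(2|\ln q|)$ and (G3). ∎

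## 6. Deterministic Method of Search for Extremum

### 6.1. Choice of the evaluation points

This subsection is purely geometric. Fix $\theta>0$, $0\le\eta<r\le1$ and $\alpha\in(0,\pi/2)$ for which all inequalities in (1) are strict. Write $s=s(r)\in[0,1]$.

The function $t$ increases on $[0,\theta b/a]$ to its maximum $\theta/a$, and then decreases. Choose $D_0\in(r+\eta,\theta/a)$ with $t(D_0)>s$. Then choose $\zeta>0$ so small that
$$\min\{t(r-\eta),t(D_0)\}\ge s+\frac{6\zeta}{a},\qquad \zeta\le\sqrt{\theta^2-D_0^2a^2},\qquad (D_0-r-\eta)b\ge\frac{5\zeta}{a}+\frac{2\zeta}{b}. \tag{6}$$
Put $R_k=(1+\zeta)^k$, fix $K$ with $rbR_K>2$, and put $\lambda=8^{-3(K+1)}$. None of these constants depends on $d$. Finally, put $p=a^d$.

A *hypothesis* is a tuple $\omega=(z,c_0,\dots,c_K)$ of points of $\mathbb R^d$ with $|z|\le2$ and $|c_k-z|\le\eta R_k$. It proposes a minimum point $z$ and, at each scale, the center $c_k$ of an inscribed ball. At scale $k$, a point $x$ is *inside* for $\omega$ if $|x-c_k|\le\theta R_k$, and *outside* if $|x-z|>R_k$.

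Let $\Omega$ be any nonempty finite set of hypotheses, and let $\mu(A)=|A|/|\Omega|$. For $A\subset\Omega$ define
$$I_k(A)=\{x:\mu\{\omega\in A:|x-c_k|\le\theta R_k\}\ge p\},$$
$$O_k(A)=\{x:\mu\{\omega\in A:|x-z|>R_k\}<p\}.$$
A point of $I_k\setminus O_k$ is inside for many hypotheses and outside for many hypotheses. To find one, consider three properties of $A$:

- $P_k$: $\ w(I_k(A))\ge sR_k$;
- $Q_k$: $\ w(O_k(A))<sR_k$;
- $S_k$: $\ \mu\{\omega\in A:\langle z,u\rangle\ge rbR_k\}\ge p$ for a set of directions $u$ of measure at least $1/2$.

Each property passes from a set to its supersets.

**Lemma 1.** *There is $d_0$, depending only on the fixed constants, for which the following holds. Let $d\ge d_0$, $k<K$ and $\mu(A)\ge\lambda$, and suppose that $A$ lacks $P_k$. Then at least one of the following is true:*

*(i) $I_k(A)\ne\varnothing$, and some $A'\subset A$ with $\mu(A')\ge\mu(A)/4$ lacks $S_k$;*

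*(ii) $A$ has $Q_{k+1}$ and $S_{k+1}$.*

**Proof.** Rescale so that $R_k=1$, and write $c=c_k$ and $I=I_k(A)$. Then $|c|\le3$ and $w(I)<s$. We say that a statement holds for *typical* $u$ if it fails on a set of measure $o(1)$, uniformly in $\Omega,A,k$. For typical $u$,
$$h_I(u)\le s+\zeta,\qquad \mu\{\omega\in A:|\langle c-z,u\rangle|>\eta b+\zeta\}<p/2. \tag{7}$$
The first inequality follows from (G2). For the second, the directions in question have measure $o(p)$ for each $\omega$, by (G3), and Markov's inequality applies.

Call $\omega\in A$ *covered* if $I$ occupies at least half the volume of $B_\theta(c)$.

*Case 1: at least half of $A$ is covered.* Then $I\ne\varnothing$, and we prove (i).

Let $\Lambda=\{x:0<\operatorname{dist}(x,I)<\zeta\}$. By (G1), $\operatorname{vol}\Lambda\le(s+\zeta)^d$. Since $\Lambda$ is disjoint from $I$,
$$\int_A\operatorname{vol}(\Lambda\cap B_\theta(c))\,d\mu\le p(s+\zeta)^d .$$
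Let $A'$ consist of the covered hypotheses with $\operatorname{vol}(\Lambda\cap B_\theta(c))\le4p(s+\zeta)^d/\lambda$. Markov's inequality gives $\mu(A')\ge\mu(A)/4$.

Fix $\omega\in A'$ and let $J=\{x\in B_\theta(c):\operatorname{dist}(x,I)\ge\zeta\}$. We have $\operatorname{vol}(I\cap B_\theta(c))\ge\theta^d/2$, while $a(s+2\zeta)<\theta$ by (6). So (G4) gives, for large $d$,
$$\operatorname{vol}J\le(a(s+2\zeta))^d. \tag{8}$$

Put $D_1=\min\{r-\eta,\theta b/a\}$ and $\gamma=\arcsin(D_1a/\theta)$. Then $\alpha+\gamma\le\pi/2$ and
$$t(D_1)\ge s+6\zeta,\qquad \theta\sin(\alpha+\gamma)=a\,t(D_1),\qquad \theta\cos\gamma=t(D_1)-D_1b.$$
Hence we can fix $\alpha'\in(0,\alpha)$ with $\theta\sin(\alpha'+\gamma)>a(s+2\zeta)$. Consider the set of directions
$$E_\omega=\{u:h_I(u)\le\langle c,u\rangle+\theta\cos\gamma-2\zeta\}.$$
Let a unit vector $u'$ be within angle $\gamma$ of some $u\in E_\omega$, and let $\theta-\zeta\le\tau\le\theta$. Then $\langle c+\tau u',u\rangle\ge h_I(u)+\zeta$, so $c+\tau u'\in J$. If $\sigma(E_\omega)\ge\operatorname{cap}(\alpha')$, then (G3) gives
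$$\operatorname{vol}J\ge\operatorname{cap}(\alpha'+\gamma)\,(\theta^d-(\theta-\zeta)^d),$$
which contradicts (8) for large $d$. Therefore $\sigma(E_\omega)=o(p)$.

By Markov's inequality, $\mu\{\omega\in A':u\in E_\omega\}<p/2$ for typical $u$. Combining this with (7), all hypotheses of $A'$ outside a set of measure less than $p$ satisfy
$$\langle z,u\rangle<s+4\zeta-\theta\cos\gamma+\eta b\le(D_1+\eta)b\le rb.$$
Thus $A'$ lacks $S_k$.

*Case 2: less than half of $A$ is covered.* We prove (ii). For $j\ge0$ put
$$\tau_j=\theta+j\zeta,\qquad Y_j=\{x:\mu\{\omega\in A:|x-c|\le\tau_j\}\ge dp\}.$$
Choose $\omega$ uniformly in $A$ and, independently, $U$ uniformly in the unit ball. Put $x_j=c+\tau_jU$. Since $Y_0\subset I$, we have $\mathsf P(x_0\notin Y_0)\ge1/4$. For any measurable $Y$,
$$\mathsf P(x_j\in Y\setminus Y_j)\le\frac{dp\operatorname{vol}Y}{\lambda\tau_j^d}. \tag{9}$$

Fix $m\ge1$ with $a(1+3/\tau_m)<1$. Taking $Y=B_{\tau_m+3}(0)$ in (9) gives $\mathsf P(x_m\notin Y_m)=o(1)$. So for some $j<m$ the event $\{x_j\notin Y_j,\ x_{j+1}\in Y_{j+1}\}$ has probability at least $1/(5m)$. On this event $x_j\in Y_{j+2}$, because $|x_j-x_{j+1}|\le\zeta$. Now (9) and (G1) give
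$$w(Y_{j+2})\ge\tau_j/a-o(1).$$

Write $\tau=\tau_{j+2}$. By (G2), for typical $u$ there is $x\in Y_{j+2}$ with $\langle x,u\rangle\ge(\tau-3\zeta)/a$. Fix such a $u$ that also satisfies (7), and let $\Pi$ be the orthogonal projection onto $u^\perp$.

The hypotheses of $A$ with $|c-x|\le\tau$ have measure at least $dp$. Sort them by $\langle x-c,u\rangle$ into a bounded number of closed subintervals of $[-\tau,\tau]$, each of length at most $\zeta$. For large $d$, one class $C$ has $\mu(C)\ge3p$. Write the least absolute value in its interval as $\sqrt{\tau^2-D^2a^2}$, with $D\ge0$. There is then a number $v$ such that, throughout $C$,
$$|\Pi(c-x)|\le Da,\qquad v\le\langle c,u\rangle\le v+\zeta,$$
and
$$v\ge\frac\tau a-\sqrt{\tau^2-D^2a^2}-\frac{4\zeta}a\ \ge\ Db-\frac{4\zeta}a. \tag{10}$$
The last step is the Cauchy–Schwarz inequality $b\cdot Da+a\sqrt{\tau^2-D^2a^2}\le\tau$.

We use the following observation twice. Suppose that $|\Pi(c-y)|\le D'a$ on a subset of $C$ of measure at least $p$, for some point $y$ and some $D'\le D_0$. Consider the point with projection $\Pi y$ and $u$-coordinate $v+\sqrt{\theta^2-D'^2a^2}$. By the second inequality of (6), it is within $\theta$ of all these $c$. So it belongs to $I$, and
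$$h_I(u)\ge v+\sqrt{\theta^2-D'^2a^2}. \tag{11}$$

First we show that $D>D_0$. Otherwise (11) applies with $y=x$ and $D'=D$, and there are two possibilities.

- If $D\ge\theta b/a$, then (10) gives $h_I(u)\ge t(D)-4\zeta/a$, and $t(D)\ge t(D_0)$.
- If $D<\theta b/a$, then $\tau/a-\sqrt{\tau^2-D^2a^2}$ increases in $\tau$ for $\tau\ge\theta$. So (10) gives $h_I(u)\ge\theta/a-4\zeta/a$, and $\theta/a\ge t(D_0)$.

In both cases $h_I(u)>s+\zeta$ by (6), contrary to (7). Hence $D>D_0$, and $v\ge D_0b-4\zeta/a$.

Remove from $C$ the exceptional hypotheses of (7). The remaining set $C'$ has measure at least $2p$. By (6), its elements satisfy
$$\langle z,u\rangle\ge(D_0-\eta)b-5\zeta/a\ge(1+\zeta)rb.$$
This proves $S_{k+1}$.

Suppose that $Q_{k+1}$ fails. Then $w(O_{k+1}(A))\ge s$, and $O_{k+1}(A)\subset B_{3+\zeta}(0)$ once $p<\lambda$. By (G2), we may also require of our typical $u$ that $\langle y,u\rangle\le-s+\zeta$ for some $y\in O_{k+1}(A)$. By the definition of $O_{k+1}$, we have $|z-y|\le1+\zeta$ on a subset $C''\subset C'$ of measure at least $p$.

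Put $g=s+rb=\sqrt{1-r^2a^2}\ge b$ and $\psi(e)=g\langle e,u\rangle+ra|\Pi e|$. The function $\psi$ is subadditive. The Cauchy–Schwarz inequality gives both $\psi(e)\le|e|$ and $\psi(e)\le s\langle e,u\rangle+r|e|$. Apply the first bound to $z-y$ and the second to $c-z$. On $C''$ we obtain
$$\psi(c-y)\le1+\zeta+s(\eta b+\zeta)+r\eta\le g(g+\eta b)+r(r+\eta)a^2+2\zeta.$$
On the other hand, by (6),
$$\langle c-y,u\rangle\ge D_0b+s-5\zeta/a\ge g+\eta b+2\zeta/b.$$
These two inequalities give $|\Pi(c-y)|\le(r+\eta)a\le D_0a$ on $C''$. Then (11) gives $h_I(u)\ge t(D_0)-4\zeta/a>s+\zeta$, again contrary to (7). So $Q_{k+1}$ holds. ∎

**Lemma 2.** *Let $d\ge d_0$ and $I_0(\Omega)=\varnothing$. Then there are a nonempty set $A\subset\Omega$ and a scale $k$ such that*
$$I_k(A_1)\setminus O_k(A_2)\ne\varnothing$$
*for all $A_1,A_2\subset A$ having at least $|A|/8$ elements each.*

**Proof.** Start with $A=\Omega$. Whenever a subset with at least $|A|/8$ elements lacks one of the properties $P_k,Q_k,S_k$ that $A$ has, replace $A$ by that subset. A lost property is never regained, so there are at most $3(K+1)$ replacements. At the end $\mu(A)\ge\lambda$, and every property of $A$ is shared by all subsets with at least $|A|/8$ elements.

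Since $I_0(A)=\varnothing$, Lemma 1 shows that $A$ has $Q_1$ and $S_1$. Let $k\le K$ be the largest index for which $A$ has both $Q_k$ and $S_k$. Property $S_K$ is impossible, because $|z|\le2<rbR_K$. So $k<K$.

The set $A$ must have $P_k$. Otherwise Lemma 1 would apply, but alternative (i) contradicts the construction of $A$, and alternative (ii) contradicts the choice of $k$. Hence
$$w(I_k(A_1))\ge sR_k>w(O_k(A_2)),$$
and $I_k(A_1)$ cannot be contained in $O_k(A_2)$. ∎

### 6.2. The algorithm

For the set $A$ and scale $k$ of Lemma 2, put $n=\lceil p|\Omega|\rceil$. A *pass* over two lists $A_1,A_2\subset A$ repeats the following while both lists have at least $|A|/8$ elements:

- Evaluate $f$ at a point $x\in I_k(A_1)\setminus O_k(A_2)$.
- Remove from the first list $n$ hypotheses for which $x$ is inside. They form the *inside block* of $x$.
- Remove from the second list $n$ hypotheses for which $x$ is outside. They form the *outside block* of $x$.

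A pass does not change $\Omega$. It uses at most $|A|/n\le\mu(A)/p$ evaluations.

**Algorithm 1** (input: a finite set $\Omega$ of hypotheses)

**Step 1.** If $\Omega=\varnothing$, return the best point evaluated.

**Step 2.** If there is $x\in I_0(\Omega)$, evaluate $f(x)$, delete from $\Omega$ all hypotheses for which $x$ is inside at scale $0$, and go to Step 1.

**Step 3.** Take $A$ and $k$ from Lemma 2, and make a pass over two copies of $A$. Let $v$ be a median of the values obtained, chosen among them.

**Step 4.** Let $A_1$ be the union of the outside blocks of those points with $f\le v$. Let $A_2$ be the union of the inside blocks of those points with $f\ge v$. Make a pass over $A_1,A_2$.

**Step 5.** For each point $x$ of the second pass, delete from $\Omega$ its inside block if $f(x)\ge v$, and its outside block otherwise. Go to Step 1.

**Lemma 3.** *For $d\ge d_0$, Algorithm 1 stops after at most $16a^{-d}(1+\ln|\Omega|)$ evaluations. Each hypothesis deleted at Step 5 has, at one and the same scale, an evaluated inside point $x$ and an evaluated outside point $y$ with $f(x)\ge f(y)$.*

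**Proof.** Every hypothesis of $A_1$ has an outside point with $f\le v$. It is deleted as part of an inside block only when it also receives an inside point with $f\ge v$. The argument for $A_2$ is symmetric.

The first pass removes more than $7|A|/8$ elements from each list. So $|A_1|,|A_2|>7|A|/16$, and the second pass removes more than $5|A|/16$ elements from each list. Blocks of one kind are disjoint, and at least half of the deleted blocks are of the same kind. Step 5 therefore deletes more than $|A|/8$ hypotheses. The two passes cost at most $2\mu(A)/p$ evaluations.

Consequently, a round that deletes a fraction $\chi$ of the current set $\Omega$ costs at most $16\chi/p$ evaluations. This also holds for Step 2. The sum of the fractions over all rounds is at most $1+1/2+\dots+1/|\Omega|$, where $\Omega$ is the initial set. ∎

We now return to the parameters $\theta,\eta$ of the class.

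**Theorem 3.** *Let $0<\alpha<\alpha_*$. There are $C$ and $d_0$, depending only on $\theta,\eta,\alpha$, such that for $d\ge d_0$ and $0<\varepsilon<1/2$*
$$N^{\rm det}_d(\varepsilon)\le(C\sqrt d)^d+C\,d\,a^{-d}\,|\ln\varepsilon|.$$

**Proof.** Take $r$ from Statement 1. Choose $\delta>0$ so small that, for $\tilde\theta=\theta-2\delta>0$ and $\tilde\eta=\eta+2\delta<r$, the inequalities (1) remain strict. Apply the preceding construction with $\tilde\theta,\tilde\eta$, and put $L=2+2R_K$.

Suppose that a point $\xi\in M_{2R}$ is known, where $R\le1/(4L)$. We show how to find a point of $M_R$. All the points involved will lie in the Euclidean ball $B_{LR}(\xi)$. Rescale so that $\xi=0$ and $R=1$. Then $|x_*|\le2$.

Take $\delta$-nets in $B_2(0)$ and in $B_{2+R_K}(0)$, each with at most $(1+2L/\delta)^d$ points. Let $\Omega$ consist of all hypotheses with $z$ in the first net and all $c_k$ in the second. Then
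$$\ln|\Omega|\le(K+2)\,d\ln(1+2L/\delta).$$

Round $x_*$ to the first net. For each $k$, round to the second net the center of the ball in $M_{R_k-\delta}$ given by Condition 2. The resulting tuple $\omega_*$ belongs to $\Omega$, since $|c_k-z|\le\eta R_k+2\delta\le\tilde\eta R_k$. Moreover $\theta(R_k-\delta)-\delta>\tilde\theta R_k$, so
$$B_{\tilde\theta R_k}(c_k)\subset M_{R_k-\delta}\subset B_{R_k}(z),\qquad 0\le k\le K.$$

Thus at each scale the inside points of $\omega_*$ have strictly smaller values than its outside points. By Lemma 3, Step 5 never deletes $\omega_*$. So Step 2 deletes it, and the point evaluated at that moment lies in $M_1$. The returned point is at least as good, so it also lies in $M_1$. The radius has been halved with $O(da^{-d})$ evaluations.

To start, take a cubic grid in $X$ with dispersion less than $\theta/(2L)$. It has at most $(C\sqrt d)^d$ points. By Condition 1, its best point lies in $M_{1/(2L)}$. At most $\lceil\log_2(1/\varepsilon)\rceil$ halvings then give a point of $M_\varepsilon$. ∎

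## 7. Values of the Optimal Base

**Statement 2.**

*(a) $\beta(\theta,0)=(\theta+1/\theta)/2$.*

*(b) $\max\{1,2/\theta-2\}<\beta(\theta)\le2/\theta-1$. For $\theta\le1/2$, also $\beta(\theta)\le2/\theta-2+\theta^2$.*

*(c) $\beta(\theta)^2=(3\theta-1)/(4\theta-2)$ for $3/5\le\theta\le2/3$.*

*(d) $\ln\beta(\theta)\sim\phi^5(1-\theta)^2/8$ as $\theta\to1$, where $\phi=(1+\sqrt5)/2$.*

**Proof.** For a given $D$, condition (1) says that some $y\ge0$ satisfies
$$y^2-2bDy+D^2\le\theta^2,\qquad y^2+2bry+r^2\ge1. \tag{12}$$

(a) Here $D=r$. Since $2ry\le y^2+r^2$, (12) implies $(1-b)/(1+b)\le\theta^2$. When this inequality holds, $y=r=(2+2b)^{-1/2}$ is a solution. Hence $\tan(\alpha_*/2)=\theta$.

From now on $\eta=1-\theta$.

(b) The lower bound follows from Statement 1 and $(r+\eta)a\le\theta$. The first upper bound follows by taking $r=1$.

For $\theta\le1/2$, take $r=\eta+\theta^3$ and $a=\theta/(r+\eta)\le\theta$. Then $t(r+\eta)\ge b\ge\theta$ and $t(r-\eta)\ge t(0)=\theta$. Also $s(r)\le\theta$, because
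$$\theta^2+2br\theta+r^2\ge(1+\theta^3)^2-2\theta a^2\ge1 .$$
So this pair is admissible, and $1/a=2/\theta-2+\theta^2$.

For (c) and (d), call a pair with $0<\alpha<\pi/2$ and $\eta<r\le1$ *regular* if $y=s=s(r)$ solves (12) for both $D=r\pm\eta$. Regular pairs are admissible and have $r<1$. Using $s^2+2brs+r^2=1$, regularity becomes
$$bs\ge\eta(1\pm r)/(2r\pm\eta).$$
The number $bs$ is the positive root $x$ of $x^2\tan^2\alpha+(r+x)^2=1$. So regularity is equivalent to
$$\tan^2\alpha\le\min\{T_+(r),T_-(r)\},\qquad T_\pm(r)=\frac{4r(\theta\mp r)(r\pm\eta)}{\eta^2(1\pm r)}. \tag{13}$$

If an admissible pair is not regular, then $s$ lies below both roots of $y^2-2bDy+D^2=\theta^2$ for one of the values of $D$. This forces $D>\theta$, hence $D=r+\eta$, and $s<Db$. Such a pair therefore satisfies
$$D=r+\eta\le\theta/a,\qquad b^2D(D+2r)+r^2>1. \tag{14}$$

(c) At $r_0=\sqrt{\eta/2}>\eta$, both $T_+$ and $T_-$ equal $2(2\theta-1)/\eta$. The function $T_-$ increases. The function $\ln T_+$ is concave on $(0,\theta)$, and its derivative at $r_0$ has the sign of $1-r_0-4r_0^2<0$. So the largest angle $\alpha_0$ of a regular pair has $\sin^2\alpha_0=(4\theta-2)/(3\theta-1)$.

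It remains to exclude (14) for $\alpha\ge\alpha_0$. In the given range of $\theta$, we would have $b^2\le5\eta/4$ and $D^2\le\theta^2(3\theta-1)/(4\theta-2)\le0.72$. Then $D<0.85$, and
$$b^2D(D+2r)+r^2\le1.0625\,\eta\,(2.55-2\eta)+(0.85-\eta)^2<0.95 .$$
Hence $\alpha_*=\alpha_0$.

(d) As $\eta\to0$, $\eta^2T_+(r)$ tends uniformly to $4r^2(1-r)/(1+r)$. This limit has its maximum $4\phi^{-5}$ at $r=1/\phi$, where the limit of $\eta^2T_-$ is larger. By (13), the largest angle of a regular pair has $\cot^2\alpha\sim\phi^5\eta^2/4$.

At this and larger angles $b=O(\eta)$. The first inequality of (14) then gives $r\le1-2\eta+O(\eta^2)$, so the second fails for small $\eta$. Thus this angle is $\alpha_*$. Finally, $\ln\beta=\frac12\ln(1+\cot^2\alpha_*)$. ∎

**Comment 1.** Fix $\kappa>1$, and consider the measurable functions on $X$ with
$$\rho(x,x_*)^2\le f(x)-f(x_*)\le\kappa\,\rho(x,x_*)^2 .$$
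They belong to $F_d(\theta,0)$ with $\theta=\kappa^{-1/2}$. For $\eta=0$, the proof of Theorem 2 shows that the functions (3) satisfy $\rho(x,z)\le f(x)\le\rho(x,z)/\theta$. Their squares therefore lie in this smaller class. So Theorem 1 holds for it too, with base $(\kappa+1)/(2\sqrt\kappa)$.

**Comment 2.** Only evaluations of $f$ are counted. The auxiliary computations of Algorithm 1 are very large, so it establishes the optimal number of evaluations but is not a practical procedure. The term $(C\sqrt d)^d$ in Theorem 3 pays for the first grid on the whole torus. This is why Theorem 1 lets $\varepsilon\to0$ before $d\to\infty$.

## 8. Conclusion

In the Euclidean metric, the estimate of [1] has the right order in $\varepsilon$ in all sufficiently large dimensions. Exponential growth in the dimension cannot be avoided for any $\theta<1$. The base $2/\theta$, however, can be lowered to $\beta(\theta)$. This saves about $2$ for small $\theta$, and brings the base close to $1$ when $\theta$ is close to $1$. Neither randomization nor the use of exact function values lowers the base any further.

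## References

[1] Tikhomirov A S *On the convergence rate of the quasi-Monte Carlo method of search for extremum*

[2] Niederreiter H and Peart P 1986 Localization of search in quasi-Monte Carlo methods for global optimization *SIAM J. Sci. Statist. Comput.* Vol 7 660–664

[3] Tikhomirov A S 2011 Lower bounds on the convergence rate of the Markov symmetric random search *Comput. Math. Math. Phys.* Vol 51 1524–1538

[4] Bazarova A, Beznosikov A and Gasnikov A 2020 Linearly convergent gradient-free methods for minimization of parabolic approximation *Preprint* arXiv:2009.04906

[5] Singer Y and Vondrák J 2015 Information-theoretic lower bounds for convex optimization with erroneous oracles *Advances in Neural Information Processing Systems* Vol 28 3204–3212

[6] Li Y and Risteski A 2016 Algorithms and matching lower bounds for approximately-convex optimization *Advances in Neural Information Processing Systems* Vol 29 4745–4753

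[7] Littlestone N 1988 Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm *Machine Learning* Vol 2 285–318

[8] Liu J 2020 Minoration via mixed volumes and Cover's problem for general channels *Preprint* arXiv:2012.14521

[9] Wu X, Barnes L P and Özgür A 2019 "The capacity of the relay channel": solution to Cover's problem in the Gaussian case *IEEE Trans. Inform. Theory* Vol 65 255–275

[10] Schneider R 2014 *Convex Bodies: The Brunn–Minkowski Theory* 2nd edn Cambridge University Press

[11] Ledoux M 2001 *The Concentration of Measure Phenomenon* American Mathematical Society

[12] Lovász L and Simonovits M 1993 Random walks in a convex body and an improved volume algorithm *Random Structures and Algorithms* Vol 4 359–412
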